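\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cv}{cv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Supervised t-SNE as sufficient dimension reduction:\\ a characterisation of the Student kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo (2026) connected supervised Laplacian embedding with sufficient dimension reduction and suggested that supervised t-SNE might admit a similar justification. Working at the population level, within a class of Gaussian scale-mixture kernels, we determine which neighbour embeddings are guaranteed to discard the irrelevant part of the predictor. For linear embeddings of a normal predictor in dimension $d\ge2$, the guarantee holds for all models and all nonnegative square-integrable similarity measures if and only if the kernel is Gaussian or is a Student kernel $(1+c\|u\|^2)^{-\beta}$ with $\beta\ge(d+1)/2$. It then holds at every stationary point. If only similarity measures with a small coefficient of variation are admitted, it holds for the Gaussian kernel, for all Student kernels, and for no others. In particular, the linear version of ordinary t-SNE is made valid by adding a large constant to the similarity measure. For unrestricted nonlinear embeddings in dimension $d\ge2$, we compare global, row and two-sided normalisation. With strictly positive similarity measures, only the Gaussian kernel with two-sided normalisation has the guarantee. Every other choice fails in a model with at most three conditional distributions.
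\end{abstract}

\section{Introduction}

Neighbour embedding represents data by points $U_1,\ldots,U_n\in\R^d$ whose proximities imitate a given set of similarities. The similarities are scaled to probabilities $p_{ij}$, and the points minimise
\begin{equation}\label{eq:sample}
\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad
q_{ij}=\frac{q(\|U_i-U_j\|^2)}{\sum_{k\ne l}q(\|U_k-U_l\|^2)} .
\end{equation}
Hinton and Roweis (2002) used the Gaussian kernel $q(s)=e^{-s}$ and normalised each row separately. The choice $q(s)=(1+s)^{-1}$ in (\ref{eq:sample}) is t-SNE (van der Maaten and Hinton, 2008). Other Student kernels $q(s)=(1+cs)^{-\beta}$ are also in use (Yang et al., 2009; Kobak et al., 2019), and one rule of van der Maaten (2009) amounts to $\beta=d/2$. The case for these kernels rests mainly on the crowding of points in low dimensions and on experiments.

When a response $Y$ is observed together with a predictor $X\in\R^p$, one can take $p_{ij}$ proportional to a similarity $w(Y_i,Y_j)$ and let $U$ be a function of $X$. This gives the response-driven part of the supervised t-SNE of Cheng, Wang and Xia (2021). Sufficient dimension reduction (SDR) supplies a basic test for such a method: if $Y$ depends on $X$ only through $f_0(X)$, then so should the reduced predictor. This property is called unbiasedness (Li, 1991; Lee, Li and Chiaromonte, 2013). Luo (2026) studied it for supervised Laplacian embedding, under a positivity condition on $w$. He suggested that other embedding methods could be treated likewise, and in particular that linear SDR theory could regulate supervised t-SNE. The following example shows that some restriction is needed.

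\begin{example}\label{ex:split}
Let $X=(X^{(1)},X^{(2)})$ be standard normal and let $Y$ be binary, with $P(Y=1\mid X)$ equal to $1$ if $X^{(1)}>0$ and to $1/2$ otherwise. Use planar t-SNE with $w(y,y^*)=1\{y=y^*\}$. Send the first group to $(\sqrt s,0)$ and the second to $(0,\pm\sqrt\epsilon)$, according to the sign of the irrelevant variable $X^{(2)}$. Up to a constant, the population version of (\ref{eq:sample}) is
\[
\tfrac25\log(1+s+\epsilon)+\tfrac1{10}\log(1+4\epsilon)
+\log\Big\{\tfrac38+\tfrac1{8(1+4\epsilon)}+\tfrac1{2(1+s+\epsilon)}\Big\}.
\]
The best embedding that depends only on the group has $\epsilon=0$ and $s=1/2$. There the derivative in $\epsilon$ is $-1/5$. Hence t-SNE gains by displaying a subdivision that has nothing to do with $Y$.
\end{example}

In this paper we characterise the neighbour embeddings that are free of this defect, among kernels that are scale mixtures of Gaussians and satisfy mild regularity conditions. Our main result concerns linear embeddings of a normal predictor, with $d\ge2$. It singles out the Student family and its Gaussian limit: every other kernel prefers to include noise in some single-index model, even when $w$ satisfies Luo's condition and is nearly constant. Within the Student family, unbiasedness for all $w$ holds exactly when $\beta\ge(d+1)/2$, the exponent of the $d$-dimensional Cauchy density. Below this threshold it is restored by adding a large constant to $w$, which confirms Luo's suggestion for normal predictors. We then show that the same device fails for unrestricted nonlinear embeddings, and we identify the one variant that is valid there.

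Several lines of earlier work are related. The information criteria of Yin and Cook (2005) and Yin, Li and Cook (2008) also use the Kullback--Leibler divergence. Their validity follows from the data-processing inequality, which does not apply to (\ref{eq:sample}) because $q$ is fixed and usually misspecified. Contour regression (Li, Zha and Chiaromonte, 2005) and distance covariance (Sheng and Yin, 2016) are pairwise SDR methods, but they have no repulsion term and do not optimise over the covariance of the embedding. Murray and Pickarski (2024) gave conditions under which minimisers of pairwise embedding losses are deterministic functions of their input. Their theorem for distance-based losses requires the loss between identical inputs to be smallest at distance zero, which is what fails in Example~\ref{ex:split}. Finally, our threshold is the one at which the Student location--scatter likelihood becomes unimodal (Copas, 1975; Kent and Tyler, 1991). That problem can be viewed as a limit of ours in which the distribution of $X$ is flat. Its normalising constant is an explicit determinant, whereas ours requires a new moment inequality.

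Section~\ref{sec:setup} sets out the population problem. Section~\ref{sec:linear} establishes the effectiveness of linear supervised t-SNE, Section~\ref{sec:char} gives the converse, and Section~\ref{sec:nonlinear} treats nonlinear embeddings. The proofs are collected in the Supplementary Material at the end. All results are at the population level.

Throughout, $(X^*,Y^*)$ is an independent copy of $(X,Y)$, and a star marks any quantity computed from it. The response may be categorical or a random vector. We write $f_0(X)$ for a minimal sufficient predictor, that is, a generator of the central $\sigma$-field. We write $\CS$ for the central subspace, the smallest subspace $\spn(B)$ with $Y\indep X\mid B\tp X$. Null sets are ignored.

\section{Supervised neighbour embedding at the population level}\label{sec:setup}

A similarity measure is a symmetric function $w\ge0$ with $0<E\{w^2(Y,Y^*)\}<\infty$. Its scale plays no role in (\ref{eq:sample}), so we always rescale it to have mean one. Its \emph{contrast} $\cv(w)$ is the coefficient of variation of $w(Y,Y^*)$. We call $w$ \emph{balanced} if $E\{w(Y,Y^*)\mid Y\}$ is constant. Luo's condition, which we assume only where stated, is the following.

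\medskip\noindent
(C1) $E\{\eta(Y)\eta(Y^*)w(Y,Y^*)\}>0$ whenever $\eta(Y)$ has mean zero and finite positive variance.

\medskip\noindent
Given a bounded $w_0$, Luo considers the modification $w_0^c+\delta$, where
\[
w_0^c=w_0-E(w_0\mid Y)-E(w_0\mid Y^*)+E(w_0).
\]
For large $\delta$ this is a positive, balanced similarity measure with contrast $O(1/\delta)$, and it inherits (C1) from $w_0$. The constant $\delta$ has no effect on Laplacian embedding, but it will matter for t-SNE.

The following condition on the kernel is in force throughout.

\medskip\noindent
(K) $q(s)=E(e^{-\tau s})$ for a random variable $\tau>0$ with $E(\tau^2)<\infty$. Moreover, with $A=-\log q$, the function $sA'(s)$ has a limit in $[0,\infty]$ as $s\to\infty$.

\medskip\noindent
A constant $\tau$ gives a Gaussian kernel, and a gamma distributed $\tau$ gives a Student kernel. The last requirement says that $q$ has a tail index. Under (K), the function $A$ increases from $0$ to $\infty$, its derivative is positive, and $A'$ and $A''$ are bounded. It is strictly concave unless $q$ is Gaussian. Indeed, $A'(s)$ and $-A''(s)$ are the mean and variance of $\tau$ after its law is tilted by $e^{-\tau s}$.

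Up to a constant, the population counterpart of (\ref{eq:sample}) is
\begin{equation}\label{eq:pop}
L(U)=E\{w(Y,Y^*)A(\|U-U^*\|^2)\}+\log E\{q(\|U-U^*\|^2)\}.
\end{equation}
The \emph{linear method} minimises $L(B):=L(B\tp X)$ over all $B\in\R^{p\times d}$. Call $B$ \emph{noise-free} if $\spn(B)\subset\CS$. For a given model and $w$, we say that the method is \emph{unbiased} if the infimum over noise-free embeddings equals the overall infimum and every minimiser is noise-free. We say that it is \emph{biased} if the first infimum is strictly larger. Bias therefore affects all sufficiently accurate approximate minimisers as well.

\section{Effectiveness of linear supervised t-SNE}\label{sec:linear}

In this section and the next we use a standard assumption for second-order SDR methods (Li, 1992). It places no restriction on the conditional distribution of $Y$.

\medskip\noindent
(N) $X$ has a nonsingular normal distribution.

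\begin{theorem}\label{thm:main}
Assume (N) and let $d\ge1$. Let $q$ be Gaussian, or Student with $\beta\ge(d+1)/2$. Then, for every similarity measure, $L(B)$ attains its minimum, and every stationary point satisfies $\spn(B)\subset\CS$. In particular, the linear method is unbiased.
\end{theorem}

Theorem~\ref{thm:main} does not require (C1), so it also applies to symmetrised similarities with locally chosen bandwidths. It covers local minima and saddle points, which is useful because $L$ is not convex.

The proof compares two distributions of $u=U-U^*$, one weighted by $w$ and one weighted by $q$. At a stationary point they give the same mean to $uu\tp/(1+c\|u\|^2)$. If $B$ contains a noise direction, Stein's identity forces a further equation between their means of $uu\tp/(1+c\|u\|^2)^2$. We bound one side of this equation from above for an arbitrary distribution, and the other from below for a Student density tilted by a Gaussian. The bounds exclude equality once $\beta\ge(d+1)/2$.

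Ordinary t-SNE has $\beta=1$, so Theorem~\ref{thm:main} covers it only when $d=1$. The next theorem regulates it in every dimension.

\begin{theorem}\label{thm:reg}
Assume (N), let $d\ge1$, and let $q$ be Student with any $\beta>0$.

(a) There is $\kappa>0$, depending only on $\beta$ and $d$, such that whenever $\cv(w)\le\kappa$, the minimum of $L(B)$ is attained and every minimiser satisfies $\spn(B)\subset\CS$.

(b) Let $w_0$ be bounded and satisfy (C1). Suppose that $d\ge\dim\CS$ and that $E(v\tp X\mid Y)$ is nondegenerate for every nonzero $v\in\CS$. Then, for $w=w_0^c+\delta$ with $\delta$ large enough, every minimiser satisfies $\spn(B)=\CS$.
\end{theorem}

The assumption in (b) is the coverage condition of sliced inverse regression, and the required size of $\delta$ there depends on the model. The conclusion holds for every $d\ge\dim\CS$. Superfluous dimensions are thus left exactly empty, and the rank of the population solution is the structural dimension.

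\section{A characterisation of the Student kernels}\label{sec:char}

We next show that neither the form of the kernel nor the threshold can be relaxed in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
(a) Let $d\ge1$ and let $q$ be Student with $\beta<(d+1)/2$. There are a model satisfying (N), with $\dim\CS\le d$, and a bounded similarity measure for which the linear method is biased.

(b) Let $d\ge2$, and let $q$ satisfy (K) but be neither Gaussian nor Student. For every $\kappa>0$ there are a model satisfying (N), with $\dim\CS=1$, and a bounded similarity measure satisfying (C1) and $\cv(w)\le\kappa$, for which the linear method is biased.
\end{theorem}

The three theorems combine into our main conclusion.

\begin{corollary}
Let $d\ge2$, let $q$ satisfy (K), and consider all models satisfying (N).

(i) The linear method is unbiased for all models and all similarity measures if and only if $q$ is Gaussian, or Student with $\beta\ge(d+1)/2$.

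(ii) There is $\kappa>0$ such that it is unbiased for all models and all similarity measures of contrast at most $\kappa$ if and only if $q$ is Gaussian or Student. This equivalence remains true if (C1) is imposed.
\end{corollary}

The role of the Student family has a simple explanation. To first order, a small coordinate of pure noise adds a constant $\epsilon$ to all squared distances, so the method can use noise to replace $q(s)$ by $q(s+\epsilon)$. For a Student kernel this is only a change of scale and of normalising constant, both of which are already available. For a kernel that is neither Student nor Gaussian it is a change of shape, and some model prefers the new shape.

The rule $\beta=d/2$ falls short of the threshold in (i) by one half. In the plane, the heaviest-tailed kernel that is valid for all $w$ is $(1+cs)^{-3/2}$. The similarity measures constructed for Theorem~\ref{thm:converse}(a) violate (C1). We do not determine whether (C1), without a bound on the contrast, gives unbiasedness below the threshold. This remains open for ordinary planar t-SNE.

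\section{Nonlinear supervised neighbour embedding}\label{sec:nonlinear}

Now let $U$ be any measurable function of $X$ with values in $\R^d$, and drop (N). The normalisation of $q$ becomes important, so we consider
\begin{equation}\label{eq:gen}
\mathcal L(U,a)=E\{e^h-w-w(h-\log w)\},\qquad h=g-A(\|U-U^*\|^2),
\end{equation}
where $w=w(Y,Y^*)$. The integrand is nonnegative. The term $g$ is a constant $a$ under \emph{global} normalisation, a function $a(X)$ under \emph{row} normalisation, and a sum $a(X)+a(X^*)$ under \emph{two-sided} normalisation. We minimise over $U$ and $a$ jointly.

Eliminating the constant in the global case gives (\ref{eq:pop}), up to an additive constant. Row normalisation corresponds to the original method of Hinton and Roweis. Two-sided normalisation matches both marginals, as in the unsupervised method of Van Assel et al.\ (2023). It is a multiplicative analogue of Luo's double centring.

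In this section, noise-free means that $U$ is a function of $f_0(X)$. The terms biased and unbiased are defined as before.

\begin{theorem}\label{thm:nonlinear}
Consider strictly positive similarity measures and kernels satisfying (K).

(a) With the Gaussian kernel and two-sided normalisation, the nonlinear method is unbiased for every model, every $w$ and every $d$. If in addition $w$ is balanced and satisfies (C1), then any minimiser whose values lie in a hyperplane of $\R^d$ generates the same $\sigma$-field as $f_0(X)$.

(b) Let $d\ge2$, and use global or row normalisation with any kernel. The method is biased whenever the law of $X$ has no atoms, $f_0(X)$ takes two values with unequal probabilities, and $w$ is balanced and satisfies (C1).

(c) Let $d\ge2$, and use two-sided normalisation with a non-Gaussian kernel. There is a three-class model in which the method is biased for some balanced similarity measures that satisfy (C1) and have arbitrarily small contrast.
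\end{theorem}

Part (b) applies to $w_0^c+\delta$ for all large $\delta$, so the regulation of Theorem~\ref{thm:reg} does not extend to nonlinear t-SNE. The difference is that a nonlinear map can add noise to one group and not to another. The counterexamples use a finitely valued $f_0(X)$, and we make no claim of bias when $f_0(X)$ is continuous.

The first statement of (a) is a Rao--Blackwell argument; see Xu and Zheng (2024) for related results on losses that depend only on the dependence structure. The second uses an empty coordinate as a certificate, an idea familiar from low-rank semidefinite optimisation (Journ\'ee et al., 2010). It needs no completeness assumption. We do not claim that a minimiser with an empty coordinate always exists, but the next example shows that it can exist when the spectrum of Laplacian embedding does not terminate.

\begin{example}
Let $Y=\rho X^{(1)}+(1-\rho^2)^{1/2}\varepsilon$, where $0<\rho<1$ and $X$ and $\varepsilon$ are independent and standard normal. Let $w$ be the density of the standard bivariate normal law with correlation $r\in(0,1)$, relative to the product of its marginals. By Mehler's formula, $w$ is balanced and satisfies (C1). Moreover, $W=E(w\mid X,X^*)$ is the same density in $(X^{(1)},X^{*(1)})$ with correlation $r\rho^2$. Every nonconstant Hermite polynomial of $X^{(1)}$ is then an eigenfunction of supervised Laplacian embedding with a nonzero eigenvalue, although all but the first are redundant. In contrast, the method in (a) can attain $h=\log W$, so for every $d$ its minimisers are affine images of $X^{(1)}$.
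\end{example}

\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries for the linear method}\label{s:prelim}

The linear problem is affine equivariant, so we take $X\sim N(0,I_p/2)$. Then $D=X-X^*$ is standard normal. Put $u=B\tp D$. Let $E_w$ denote expectation under the law $P_w$ weighted by $w(Y,Y^*)$, and let $E_q$ denote expectation under the law weighted by $q(\|u\|^2)/E\{q(\|u\|^2)\}$.

The projection of $X$ on $\CS^\perp$ is independent of the pair formed by $Y$ and the projection on $\CS$. Hence, for a unit vector $n\perp\CS$,
\begin{equation}\label{eq:noise}
\text{under $P_w$, $n\tp D$ is standard normal and independent of $D-nn\tp D$.}
\end{equation}

Right multiplication of $B$ by an orthogonal matrix changes neither $L$ nor $\spn(B)$. If $B$ has rank $r\ge1$, we use this to arrange that it has $r$ nonzero orthogonal columns, and we omit the zero columns. Then $C=B\tp B=\mathrm{diag}(C_1,\ldots,C_r)$ is positive definite. Rescaling $B$, we also take the constant $c$ in a Gaussian or Student kernel to be one.

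For a Student kernel, write $t=(1+\|u\|^2)^{-1}$, so that $q=t^\beta$. Differentiation under the expectation gives
\begin{equation}\label{eq:grad}
\nabla L(B)=2\beta\{E_w(tDu\tp)-E_q(tDu\tp)\}.
\end{equation}
Suppose that $B$ is stationary, either among all matrices or among noise-free ones. In both cases $B\tp\nabla L(B)=0$. This equation and its trace give
\begin{equation}\label{eq:match}
T:=E_q(tuu\tp)=E_w(tuu\tp),\qquad T_0:=E_q(t)=E_w(t).
\end{equation}
Define $N_w=E_w(t^2uu\tp)$ and $N_q=E_q(t^2uu\tp)$. By symmetry under sign changes, $T=\mathrm{diag}(T_1,\ldots,T_r)$ and $N_q$ are diagonal. We record three facts.

First, let $B$ be stationary among all matrices, let $n\perp\CS$ be a unit vector, and put $b=B\tp n$. Gaussian integration by parts in $n\tp D$, using (\ref{eq:noise}) for the first identity, gives
\[
E_w\{(n\tp D)tu\}=T_0b-2N_wb,\qquad
E_q\{(n\tp D)tu\}=T_0b-2(\beta+1)N_qb .
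\]
By (\ref{eq:grad}) these are equal, so $\{(\beta+1)N_q-N_w\}b=0$. Therefore
\begin{equation}\label{eq:crit}
N_w\prec(\beta+1)N_q\quad\Longrightarrow\quad\spn(B)\subset\CS .
\end{equation}

Second, suppose that (\ref{eq:match}) holds and $r<d$; the case $B=0$ is allowed. Add a column $\sqrt\epsilon\,v$, where $v$ is a unit vector orthogonal to $\spn(B)$. Under the unweighted law, $v\tp D$ is independent of $u$, so $E_q\{t(v\tp D)^2\}=T_0$. The derivative of $L$ at $\epsilon=0$ is therefore
\begin{equation}\label{eq:spare}
\beta E_w[t\{(v\tp D)^2-1\}].
\end{equation}

Third,
\begin{equation}\label{eq:coercive}
L(B)\to\infty\quad\text{as $\|B\|\to\infty$ through matrices of rank at most $2\beta$.}
\end{equation}
To see this, let $\|B\|$ be the operator norm and $e$ a leading left singular vector. Then $\|u\|^2\ge\|B\|^2(e\tp D)^2$, and $E_w\log(e\tp D)^2$ is bounded uniformly in $e$ by the Cauchy--Schwarz inequality. Also $E(t^\beta)\ge\|B\|^{-2\beta}E(\|B\|^{-2}+\chi_r^2)^{-\beta}$. Thus
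\[
L(B)\ge\log E(\|B\|^{-2}+\chi^2_r)^{-\beta}-\mathrm{const},
\]
and the right-hand side diverges when $r\le2\beta$.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma is an instance of the concavity of the parallel sum of matrices (Anderson and Duffin, 1969). We include the short proof.

\begin{lemma}\label{lem:upper}
Under (\ref{eq:match}), $N_w\preceq T_0T(T_0I+T)^{-1}$.
\end{lemma}

\begin{proof}
If $b=b_1+b_2$, then
\[
(b\tp u)^2\le(\|b_1\|\|u\|+|b_2\tp u|)^2\le\{\|b_1\|^2+(b_2\tp u)^2\}(\|u\|^2+1).
\]
Multiplying by $t^2$ and applying $E_w$ gives $b\tp N_wb\le T_0\|b_1\|^2+b_2\tp Tb_2$. Take $b_1=T(T_0I+T)^{-1}b$ and $b_2=T_0(T_0I+T)^{-1}b$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\beta\ge(r+1)/2$, then $(\beta+1)N_q\succ T_0T(T_0I+T)^{-1}$ for all $C_1,\ldots,C_r>0$.
\end{lemma}

\begin{proof}
Both sides are diagonal, so it suffices to compare their first entries. Put
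\[
x=u_1,\qquad v=\frac{(u_2,\ldots,u_r)}{(1+x^2)^{1/2}},\qquad
y=\frac{x^2}{1+x^2},\qquad R=\frac1{1+\|v\|^2}.
\]
Then $t=(1-y)R$ and $tx^2=yR$. Define $E'(\cdot)=E_q(R\,\cdot)/E_q(R)$ and $m=E'(y)$. Since $T_1=mE_q(R)$ and $T_0=(1-m)E_q(R)$, the claim is
\begin{equation}\label{eq:claim}
(\beta+1)E'\{Ry(1-y)\}>m(1-m).
\end{equation}

Let $\gamma=\beta-(r-1)/2\ge1$ and $\psi(v)=\sum_{j\ge2}v_j^2/(2C_j)$. Under $E'$, the density of $(x,v)$ is proportional to
\[
(1+x^2)^{-\gamma}e^{-x^2/(2C_1)}\,R^{\beta+1}e^{-(1+x^2)\psi(v)} .
\]
For fixed $x$, the divergence in $v$ of $vR^{\beta+1}e^{-(1+x^2)\psi(v)}$ integrates to zero. This gives
\begin{equation}\label{eq:div}
(\beta+1)E'(1-R\mid x)+E'\{(1+x^2)\psi(v)\mid x\}=(r-1)/2 .
\end{equation}
Hence $(\beta+1)E'(R\mid x)\ge\gamma+1\ge2$. This also holds for $r=1$, when $R=1$. Because $m(1-m)=E'\{y(1-y)\}+\var'(y)$, inequality (\ref{eq:claim}) will follow from
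\begin{equation}\label{eq:varbound}
\var'(y)<E'\{y(1-y)\}.
\end{equation}

Define $F(s)=-\log\int R^{\beta+1}\exp\{-e^s\psi(v)\}\,dv$, with $F=0$ if $r=1$. By (\ref{eq:div}), $0\le F'(s)\le(r-1)/2$ for $s\ge0$. After the substitution $|v_j|=e^{s_j}$, the integrand is a constant multiple of
\[
\exp\Big\{\sum_js_j-(\beta+1)\log\Big(1+\sum_je^{2s_j}\Big)-\sum_j\frac{e^{s+2s_j}}{2C_j}\Big\},
\]
which is log-concave in $(s,s_2,\ldots,s_r)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $F$ is convex. This use of logarithmic coordinates follows Cordero-Erausquin, Fradelizi and Maurey (2004).

The variable $z=\log x^2$ has a density proportional to $e^{-V(z)}$, where
\[
V(z)=-\frac z2+\gamma\log(1+e^z)+F\{\log(1+e^z)\}+\frac{e^z}{2C_1}.
\]
Here $y=e^z/(1+e^z)$ and $dy/dz=y(1-y)$. Integration by parts gives $E'(V')=0$ and $E'(V'y)=E'\{y(1-y)\}$. Moreover,
\[
V'(z)-y=-\frac12+\big[\gamma-1+F'\{\log(1+e^z)\}\big]y+\frac{e^z}{2C_1}
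\]
is strictly increasing in $z$, as is $y$. Their covariance is therefore positive, and this is (\ref{eq:varbound}).
\end{proof}

Now let $q$ be Student with $\beta\ge(d+1)/2$. The minimum is attained by (\ref{eq:coercive}). At a nonzero stationary point, $r\le d$, so the two lemmas give $N_w\prec(\beta+1)N_q$. Then (\ref{eq:crit}) applies. The zero matrix is trivially noise-free.

For the Gaussian kernel, $L(B)=\tr(B\tp\Sigma_wB)-\frac12\log\det(I+2C)$, where $\Sigma_w=E_w(DD\tp)$ is positive definite. The minimum is therefore attained. A nonzero stationary point satisfies $\Sigma_wB=B(I+2C)^{-1}$. For $n\perp\CS$, (\ref{eq:noise}) gives $\Sigma_wn=n$. Thus $b=B\tp n$ satisfies $b=(I+2C)^{-1}b$, and so $b=0$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

(a) Let $C_1,\ldots,C_d\ge0$ now denote all the eigenvalues of $B\tp B$. We can write $\|u\|^2=\sum_iC_iG_i^2$ with independent standard normal $G_i$. Put
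\[
\pi=\frac{(1,C_1,\ldots,C_d)}{1+\tr C},\qquad
\xi=\log\Big(\pi_0+\sum_{i=1}^d\pi_iG_i^2\Big).
\]
Then $|\xi|\le\sum_i|\log G_i^2|$, whose $L_2$ norm $K_d$ is finite, and
\[
L(B)=J(\pi)+\beta\cov(w,\xi)\ge J(\pi)-\beta K_d\cv(w),\qquad
J(\pi)=\beta E(\xi)+\log E(e^{-\beta\xi}).
\]
By dominated convergence and Fatou's lemma, $J$ is lower semicontinuous on the closed simplex, with the value $\infty$ allowed. By Jensen's inequality it is positive except at $(1,0,\ldots,0)$. So for each $\eta>0$ it has a positive lower bound $J_\eta$ on $\{\tr C\ge\eta\}$. Since $L(0)=0$, we conclude that
\begin{equation}\label{eq:small}
\text{if $\beta K_d\cv(w)<J_\eta$, then minimisers exist and all satisfy $\tr C<\eta$.}
\end{equation}

Choose $\eta$ with $(1+3\eta)^{\beta+2}<\beta+1$. At a nonzero minimiser, $t\le1$ gives $N_w\preceq T$. Jensen's inequality under the weight $G_i^2$ gives
\[
\frac{(N_q)_{ii}}{T_i}=\frac{E(G_i^2t^{\beta+2})}{E(G_i^2t^{\beta+1})}
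\ge E(G_i^2t^{\beta+2})\ge(1+3\tr C)^{-\beta-2}>\frac1{\beta+1}.
\]
Hence (\ref{eq:crit}) applies.

(b) After rescaling, $w=1+w_0^c/\delta$. For large $\delta$, part (a) gives $\spn(B)\subset\CS$ for every minimiser. Suppose the inclusion is strict. Then $B$ has rank less than $d$, and there is a unit vector $v\in\CS$ orthogonal to $\spn(B)$. Since $v\tp D$ is independent of $t$ under the unweighted law, (\ref{eq:spare}) equals
\[
(\beta/\delta)\,E[w_0^c\,t\{(v\tp D)^2-1\}].
\]
By (\ref{eq:small}), $\tr C\to0$ as $\delta\to\infty$, uniformly over minimisers. The expectation therefore converges, uniformly in $v$, to
\[
E\{w_0^c\,(v\tp D)^2\}=-2E\{w_0(Y,Y^*)E(v\tp X\mid Y)E(v\tp X^*\mid Y^*)\}.
\]
By (C1) and the coverage assumption, this is a negative definite quadratic form on $\CS$. So (\ref{eq:spare}) is negative for large $\delta$, which contradicts minimality. \qed

\subsection{Proof of Theorem~\ref{thm:converse}(a)}

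Let $k=\max(1,\lfloor2\beta\rfloor)$, so that $k\le d$. Take $p>d$, and let $Y$ consist of the first $k$ coordinates of $X$. Then $\CS=\R^k$. Let $\zeta\in\R^k$ have a bounded symmetric density $f$ with compact support. For a large number $\sigma$, set
\[
w(y,y^*)=\sigma^kf\{\sigma(y-y^*)\}/\varphi_k(y-y^*),
\]
where $\varphi_k$ is the standard normal density. This $w$ is bounded, and under $P_w$ the first $k$ coordinates of $D$ are distributed as $\zeta/\sigma$. We choose $f$ in Steps 3 and 4. It may depend on $\sigma$, but $1/2\le\|\zeta\|\le K$ for a fixed $K$.

A minimiser among noise-free matrices exists. For $2\beta\ge k$ this follows from (\ref{eq:coercive}). Otherwise $k=1$, and $dL/d\log C=\beta\{E_q(t)-E_w(t)\}$. This is positive for large $C$, because $E_w(t)\le4\sigma^2/C$, while $E_q(t)\ge E(t^{\beta+1})\ge\mathrm{const}\cdot C^{-1/2}$. Let $B$ be such a minimiser.

\medskip\noindent\emph{Step 1: a test for bias.}
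It suffices to find a unit vector $b$ with
\begin{equation}\label{eq:test}
E_w\{t-2t^2(b\tp u)^2\}<0 .
\end{equation}
Indeed, replace $u$ by $u+\epsilon D_{k+1}b$. By (\ref{eq:noise}), the first term of $L$ changes by $\beta\epsilon^2$ times the left-hand side of (\ref{eq:test}), plus $o(\epsilon^2)$. The second term equals $\log E\{\det(I+2\tau C)^{-1/2}\}$, and it does not increase when $C$ becomes $C+\epsilon^2bb\tp$. So $L$ falls below its noise-free minimum.

\medskip\noindent\emph{Step 2: the limit of $T$ as $\sigma\to\infty$.}
For $\sigma>K$, expression (\ref{eq:spare}) is negative for every unit $v\in\CS$, so $B$ has rank $k$. Under $P_w$ we have $u_i^2\le C_iK^2/\sigma^2$, and hence $T_i/T_0\le C_iK^2/\sigma^2$. Let $t_{-i}$ be $t$ computed without the coordinate $u_i$. Then $t_{-i}/(1+u_i^2)\le t\le t_{-i}$. With $G$ standard normal, independence of the coordinates gives
\[
\frac{T_i}{T_0}=\frac{E(u_i^2t^{\beta+1})}{E(t^{\beta+1})}\ge C_iE\{G^2(1+C_iG^2)^{-\beta-1}\}.
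\]
Comparing the two bounds shows that every $C_i\to\infty$.

Suppose that $2\beta\ge k$. Gaussian integration by parts gives $1-2\beta T_i=E_q(u_i^2/C_i)$. Put $\gamma=\beta-(k-1)/2\ge1/2$. Integrating $t^\beta$ over the other $k-1$ coordinates, we obtain
\[
0\le1-2\beta T_i\le\mathrm{const}\cdot
\frac{\int(x^2/C_i)e^{-x^2/(2C_i)}(1+x^2)^{-\gamma}\,dx}
{\int t^\beta\exp(-u\tp C^{-1}u/2)\,du}.
\]
If $2\beta>k$, the numerator tends to zero by dominated convergence and the denominator has a positive limit. If $2\beta=k$, the numerator is at most $2$ and the denominator diverges. In both cases $T\to I/(2\beta)$.

In the remaining case, $k=1$ and $\beta<1/2$. The denominator again diverges, so the $q$-weighted law of $u$ gives vanishing mass to bounded sets. Thus $T\to1$.

\medskip\noindent\emph{Step 3: the case $2\beta>k$.}
Here $\theta=2\beta-k\in(0,1)$. Fix weights $\pi_1,\ldots,\pi_k>1/(2\beta)$ with sum one. With probability $\pi_j$, let $\zeta$ be uniform on the two balls of radius $1/\sigma$ around $\pm e_j$, where $e_j$ is the $j$th coordinate vector. Under $P_w$ we have $u=H\zeta$ for a $k\times k$ matrix $H$.

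The matrices $H$ stay bounded. Otherwise, along a subsequence, some $j$ has $\|He_j\|\ge\|H\|/\sqrt k\to\infty$. On the $j$th pair of balls, $u$ is then large and asymptotically parallel to $He_j$. By (\ref{eq:match}) this forces $\|T\|\ge\pi_j-o(1)$, contrary to Step 2.

Pass to a subsequence along which each $He_j$ converges to some $u^{(j)}$, and put $t_j=(1+\|u^{(j)}\|^2)^{-1}$. Then
\[
\sum_{j=1}^k\pi_jt_ju^{(j)}u^{(j)\mathsf T}=I/(2\beta).
\]
There are exactly $k$ terms, so the $u^{(j)}$ are orthogonal and $\pi_jt_j\|u^{(j)}\|^2=1/(2\beta)$. Equivalently, $t_j=1-1/(2\beta\pi_j)$. For $b=u^{(1)}/\|u^{(1)}\|$, the left-hand side of (\ref{eq:test}) tends to
\[
1-\frac k{2\beta}-\frac{t_1}\beta=\frac{\theta-2t_1}{2\beta}.
\]
We may choose $\pi_1$ arbitrarily close to $(1+\theta)/(2\beta)$, and equal to it if $k=1$. At that value $t_1=\theta/(1+\theta)>\theta/2$. So for suitable weights the limit is negative.

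\medskip\noindent\emph{Step 4: the case $2\beta\le k$.}
By Step 2, $T\to I/k$, and hence $T_0=1-\tr T\to0$. Let $\zeta=\varrho\omega$, with $\omega$ uniform on the unit sphere. Given $\omega$, let $\varrho$ be uniform on $[1,2]$ if $\omega_1^2>3/4$, and uniform on $[K/2,K]$ otherwise. Fix $K$ so large that $E\{(1-2\omega_1^2)/\varrho^2\}<0$.

Again write $u=H\zeta$. Since $E_w(t)\to0$, we have $\|H\|\to\infty$. Along a subsequence, $H/\|H\|\to H_\infty\ne0$, and bounded convergence gives
\[
E\big(H_\infty\omega\omega\tp H_\infty\tp/\|H_\infty\omega\|^2\big)=I/k .
\]
If $s_1\ge\cdots\ge s_k$ are the singular values of $H_\infty$, it follows that $E(s_1^2\omega_1^2/\sum_js_j^2\omega_j^2)=E(\omega_1^2)$. This forces all $s_j$ to be equal, so $H_\infty$ is orthogonal. For $b=H_\infty e_1$,
\[
\|H\|^2E_w\{t-2t^2(b\tp u)^2\}\to E\{(1-2\omega_1^2)/\varrho^2\}<0 .
\]
In both cases, (\ref{eq:test}) holds for some finite $\sigma$. \qed

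\subsection{Proof of Theorem~\ref{thm:converse}(b)}

Take $p\ge2$ and $Y=X^{(1)}$. Put $x=D_1$ and $s=mx^2$ for a fixed $m>0$.

The functions $1$, $sA'(s)$ and $A'(s)$ are linearly independent on $(0,\infty)$. Otherwise $1/A'$ would be affine, and since $A'$ is positive and bounded, $q$ would be Gaussian or Student. For these three functions $\phi$, the transforms $\nu\mapsto E\{e^{-\nu s}\phi(s)\}$ are analytic on $(0,\infty)$. By uniqueness of Laplace transforms they are linearly independent, and by analyticity they remain so on every interval. We can therefore choose $\nu_1,\nu_2,\nu_3$ strictly between the endpoints of the support of $\tau$, and a function $\Delta(s)=\sum_jc_je^{-\nu_js}$, such that
\begin{equation}\label{eq:three}
E\{\Delta(s)\}=0,\qquad E\{\Delta(s)sA'(s)\}=0,\qquad E\{\Delta(s)A'(s)\}=-1 .
\end{equation}

Define $w=\{q(s)+\lambda\Delta(s)\}/E\{q(s)\}$, which is a function of $x=Y-Y^*$. Since $P(\tau<\nu_j)>0$, the function $|\Delta|$ is bounded by a multiple of $q$. Since $P(\tau>\nu_j)>0$, the spectral density of $x\mapsto e^{-\nu_jmx^2}$ is bounded by a multiple of that of $x\mapsto q(mx^2)$. For small $\lambda>0$, therefore, $w$ is positive and has a positive spectral density, so it satisfies (C1). Its contrast is at most $\kappa$ if first $m$ and then $\lambda$ is taken small.

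A noise-free embedding has $\|u\|^2=m'x^2$ for some $m'\ge0$. We show that $m'=m$ is optimal for small $\lambda$. Let $Q_{m'}$ be the law of $x$ weighted by $q(m'x^2)$, and let $P_\lambda$ be its law under $P_w$. Up to a term free of $m'$, the loss is the divergence $\mathrm{KL}(P_\lambda\,\|\,Q_{m'})$, and $P_0=Q_m$.

By (\ref{eq:three}), the derivative of the loss vanishes at $m'=m$. For $\lambda=0$ its second derivative there is the variance of $x^2A'(mx^2)$ under $Q_m$, which is positive. By continuity, $m$ minimises the loss on a fixed neighbourhood of $m$, for all small $\lambda$.

Outside this neighbourhood, $Q_{m'}$ is bounded away from $Q_m$ in total variation. For bounded $m'$ this follows from the continuity and injectivity of $m'\mapsto Q_{m'}$. Suppose instead that $Q_{m'}\to Q_m$ along a sequence $m'\to\infty$. Then, along a subsequence,
\[
q(2m'x^2)/q(m'x^2)\to q(2mx^2)/q(mx^2)\quad\text{for almost every }x.
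\]
By (K), the limit of the left-hand side does not depend on $x$. The right-hand side is less than one and tends to one as $x\to0$, which is a contradiction.

Pinsker's inequality now bounds the divergence away from zero outside the neighbourhood, uniformly for small $\lambda$. Meanwhile $\mathrm{KL}(P_\lambda\,\|\,Q_m)\to0$. So $m$ is the noise-free minimiser.

Finally, use the second column of $B$ to replace $s$ by $s+\epsilon D_2^2$. By (\ref{eq:three}), the derivative of $L$ at $\epsilon=0$ is
\[
E_w\{A'(s)\}-E_q\{A'(s)\}=-\lambda/E\{q(s)\}<0 .
\]
Hence the method is biased. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Put $Z=f_0(X)$ and $W=E(w\mid X,X^*)$. Then $W$ is a positive function of $(Z,Z^*)$, and replacing $w$ by $W$ in (\ref{eq:gen}) changes $\mathcal L$ by a finite constant. For fixed $W>0$, the integrand is strictly convex in $h$ and grows at least linearly in $|h|$.

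\medskip\noindent
(a) With $\alpha=a(X)-\|U\|^2$, we have $h=\alpha+\alpha^*+2U\tp U^*$, and $\alpha$ is an arbitrary function of $X$. Consider a pair $(U,\alpha)$ with finite loss. Then $E(|h|\mid Z,Z^*)<\infty$ almost surely. So, for almost every value $u^*$ of $U^*$, the variable $\alpha+2U\tp u^*$ is conditionally integrable given $Z$. Choose finitely many such $u^*$ that affinely span the support of $U$. Taking differences shows that $U$, and then $\alpha$, is conditionally integrable given $Z$.

Let $\bar U=E(U\mid Z)$ and $\bar\alpha=E(\alpha\mid Z)$. The pair $(\bar U,\bar\alpha)$ produces $\bar h=E(h\mid Z,Z^*)$. By Jensen's inequality its loss is smaller, and strictly so unless $h=\bar h$. If $h=\bar h$, then
\[
0=h-E(h\mid Z,X^*)-E(h\mid X,Z^*)+\bar h=2(U-\bar U)\tp(U^*-\bar U^*).
\]
Two independent, identically distributed vectors can be almost surely orthogonal only if they vanish, as one sees by looking near a nonzero point of their support. So $U=\bar U$. This proves unbiasedness.

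For the second statement, let $(U,\alpha)$ be a minimiser. Its loss is finite, which implies $E(e^h)<\infty$, so we may differentiate along bounded perturbations of $h$. Perturbing $\alpha$ gives $E(e^h\mid X)=E(W\mid X)=1$. Hence $e^{-\alpha}=E(e^{\alpha^*+2U\tp U^*}\mid X)$ is a function of $U$, and $h$ is a function of $(U,U^*)$.

After a rigid motion, the last coordinate of $U$ is zero. For bounded $\phi(Y)$, put $f=E\{\phi(Y)\mid X\}-E\{\phi(Y)\mid U\}$. Replace the last coordinate by $(\epsilon/2)^{1/2}f$ and keep $\alpha$ fixed. This changes $h$ to $h+\epsilon ff^*$. Since $E(f\mid U)=0$, minimality gives
\[
0\le E\{(e^h-w)ff^*\}=-E\{w\,E(f\mid Y)E(f^*\mid Y^*)\}.
\]
By (C1), $E(f\mid Y)=0$. Thus $E(f^2)=E\{f\phi(Y)\}=0$. As $\phi$ is arbitrary, $Y\indep X\mid U$. Since $U$ is a function of the minimal sufficient predictor $Z$, the two generate the same $\sigma$-field.

\medskip\noindent\emph{A splitting formula for (b) and (c).}
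Let $Z$ take finitely many values $i$, with probabilities $p_i$. For a noise-free $U$, Jensen's inequality lets us take $a$ to be a function of $Z$ too. Then $h=(h_{ij})$ is a matrix. The feasible matrices form a closed set on which the loss is coercive, so a noise-free minimiser exists. Let $d_{ij}$ be the distances between its points, and define the residuals $R_{ij}=p_ip_j(W_{ij}-e^{h_{ij}})$.

Suppose that the points are collinear. Divide group $i$ into two halves of equal probability, which is possible when $X$ has no atoms. Move the halves by $\pm\sqrt\epsilon$ in an orthogonal direction, keeping $a$ fixed. Squared distances to the other groups increase by $\epsilon$. Those within the group increase by $4\epsilon$ with probability $1/2$. The derivative of the loss at $\epsilon=0$ is therefore
\begin{equation}\label{eq:splitting}
\sum_j(R_{ij}+R_{ji})A'(d_{ij}^2),
\end{equation}
where the sum includes $j=i$. If this is negative, the method is biased.

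\medskip\noindent
(b) Balance gives $W_{ij}=1+cz_iz_j$ with $z=(p_2,-p_1)$. The two conditional laws of $Y$ differ, so (C1) gives $c>0$. Hence $W_{12}<1$ and $W_{11}\ne W_{22}$.

The derivative of the loss with respect to $A(d_{12}^2)$ is $R_{12}+R_{21}$. If $d_{12}=0$, the optimal normalisation gives $e^h=1$, and this derivative is negative. So $d_{12}>0$ at the noise-free minimiser, and $R_{12}+R_{21}=0$. Optimality of $a$ gives $\sum_{i,j}R_{ij}=0$, and therefore $R_{11}=-R_{22}$.

Suppose that both vanish. Under global normalisation this gives $W_{11}=e^a=W_{22}$. Under row normalisation the row sums of $R$ vanish, so $R=0$ and $W_{12}/W_{11}=q(d_{12}^2)=W_{12}/W_{22}$. Both conclusions are false. Thus some $R_{ii}$ is negative, and (\ref{eq:splitting}) equals $2R_{ii}A'(0)<0$.

\medskip\noindent
(c) Let $X$ have no atoms, and let $Y=Z$ be a function of $X$ with three equally likely values. Place the groups at $-s,0,s$ on a line. Choose $a_1,a_2,a_3$ so that the matrix $e^{h^0_{ij}}=e^{a_i+a_j}q(d_{ij}^2)$ has all row means equal to one. Such $a_i$ minimise the strictly convex, coercive function $\sum_{i,j}e^{a_i+a_j}q(d_{ij}^2)-6\sum_ia_i$. This matrix is positive definite by (K), and its entries tend to one as $s\to0$.

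Let $\Gamma$ be the symmetric matrix with zero row sums and
\[
\Gamma_{12}=\Gamma_{23}=\frac1{sA'(s^2)},\qquad\Gamma_{13}=-\frac1{2sA'(4s^2)} .
\]
Set $w_{ij}=e^{h^0_{ij}}+9\lambda\Gamma_{ij}$. For small $\lambda>0$, this is positive, balanced and positive definite, so it satisfies (C1). Its contrast is arbitrarily small if first $s$ and then $\lambda$ is small.

Up to a constant, the noise-free loss is
\[
\mathcal L_0(h)+2\lambda\sum_{i<j}\Gamma_{ij}A(d_{ij}^2),
\]
where $\mathcal L_0$ is the loss for $\lambda=0$. The function $\mathcal L_0$ is uniquely minimised at $h^0$, with a positive definite Hessian. Coercivity is uniform for small $\lambda$, so the noise-free minimisers tend to $h^0$ as $\lambda\to0$. Near $h^0$ the distances are smooth functions of $h$, and the sum above differs from its value at $h^0$ by
\[
2(d_{12}+d_{23}-d_{13})+O(\|h-h^0\|^2).
\]
The first term is nonnegative by the triangle inequality. For small $\lambda$, the second is dominated by the quadratic growth of $\mathcal L_0$. Hence $h^0$ is itself the noise-free minimiser, and its residuals are $R=\lambda\Gamma$.

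For the middle group, (\ref{eq:splitting}) equals $4\lambda\Gamma_{12}\{A'(s^2)-A'(0)\}$. This is negative because $A$ is strictly concave. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26.

Cheng, Y., Wang, X. and Xia, Y. (2021). Supervised t-distributed stochastic neighbor embedding for data visualization and classification. \emph{INFORMS J. Comput.} 33.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika} 62.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214.

Hinton, G. and Roweis, S. (2002). Stochastic neighbor embedding. \emph{Adv. Neural Inf. Process. Syst.} 15.

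Journ\'ee, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19.

Kobak, D., Linderman, G., Steinerberger, S., Kluger, Y. and Berens, P. (2019). Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations. \emph{Proc. ECML PKDD}.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41.

Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction. \emph{Ann. Statist.} 33.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87.

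Luo, W. (2026). Supervised Laplacian embedding: bridging dimensionality reduction and sufficient dimension reduction. arXiv:2611.39253.

Murray, R. and Pickarski, A. (2024). On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. \emph{J. Comput. Graph. Statist.} 25.

Van Assel, H., Vayer, T., Flamary, R. and Courty, N. (2023). SNEkhorn: dimension reduction with symmetric entropic affinities. \emph{Adv. Neural Inf. Process. Syst.} 36.

van der Maaten, L. (2009). Learning a parametric embedding by preserving local structure. \emph{Proc. AISTATS}.

van der Maaten, L. and Hinton, G. (2008). Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.} 9.

Xu, X. and Zheng, L. (2024). Dependence induced representations. arXiv:2411.15328.

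Yang, Z., King, I., Xu, Z. and Oja, E. (2009). Heavy-tailed symmetric stochastic neighbor embedding. \emph{Adv. Neural Inf. Process. Syst.} 22.

Yin, X. and Cook, R. D. (2005). Direction estimation in single-index regressions. \emph{Biometrika} 92.

Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. \emph{J. Multivariate Anal.} 99.

\endgroup
\end{document}
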